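# Inconsistency and Correction of Robust Drift Estimators in High-Frequency CIR and CKLS Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which drift is estimated when the minimum density power divergence estimator (MDPDE) is fitted to the Euler residuals of a diffusion with state-dependent volatility. For a scalar model with drift $b$ and diffusion coefficient $a$, the target is not $b$ but
$$b-\frac{3\alpha}{2(1+\alpha)}\,aa',$$
where $\alpha$ is the robustness parameter. At $\alpha=1/2$ this is the Stratonovich drift. Consequently, the MDPDE is inconsistent in CIR and CKLS models for every $\alpha>0$, with or without jumps, however fine the sampling. The same holds for all bounded, regular scores that downweight residuals monotonically, including those of Huber and Tukey. An explicit offset restores consistency and asymptotic normality, with the efficiency factor known for additive noise. We obtain the limit and the correction also for nonlinear multidimensional jump–diffusions, which in general cannot be transformed to additive noise.

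## 1 Introduction

The square-root process of Cox et al. (1985) and its extension by Chan et al. (1992), known as the CIR and CKLS models, describe mean-reverting quantities whose volatility grows with their level. With high-frequency data they are commonly fitted through a Gaussian approximation to the increments (Kessler, 1997). A few jumps or recording errors can dominate such a fit. The density power divergence of Basu et al. (1998) is an attractive remedy, since it gives an explicit and bounded criterion.

The existing theory of this criterion has two branches. The first treats the drift under a *constant* diffusion coefficient. Lee and Song (2013) proved consistency and asymptotic normality in dimension one, Nakagawa and Shimizu (2026) did so for the $\gamma$-divergence, and Barick (2026b) treated a constant diffusion matrix. The second branch allows state-dependent volatility but estimates only the volatility parameter (Song, 2017; Eguchi and Masuda, 2025). As Nakagawa and Shimizu note, scalar scale models can be reduced to additive noise by the Lamperti transform. For CKLS, however, the transformed drift violates their Lipschitz assumption, and in higher dimensions the transform usually does not exist (Aït-Sahalia, 2008).

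The criterion is nevertheless applied directly to the drift under state-dependent volatility. Nakagawa and Shimizu use it in a simulated example. Barick (2026a) bases a jump detection procedure for CKLS processes on it, and carries over its consistency from Lee and Song (his Result 3). He also suggests that a persistent gap between the classical and robust estimates signals jumps or other misspecification.

We determine what this estimator converges to. Its scale component is consistent, but its drift component has an explicit bias that does not vanish. The cause is skewness. A standardized increment has skewness of order $\sqrt{\Delta_n}$, where $\Delta_n$ is the sampling step, and the drift contributes to it at exactly the same order. We then remove the bias, and obtain a joint limit theory for drift and volatility that allows state-dependent noise, finite-variation jumps and any dimension.

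Several ingredients are known. The skewness comes from the Milstein term of the Itô–Taylor expansion (Kloeden and Platen, 1992), whose effect on non-even functionals of increments over a fixed horizon was identified by Kinnebrock and Podolskij (2008). Carroll and Welsh (1988) discuss the effect of a fixed asymmetric error law on robust regression. La Vecchia and Trojani (2010) construct robust estimators for diffusions from estimating functions centred under the true transition law, and our offset is a closed-form, first-order substitute for such centring. Frishman and Ronceray (2020) deliberately use Stratonovich sums followed by an Itô correction, whereas here the change of calculus is produced by the loss function. To our knowledge, the inconsistency, the form of the limit and the corrected theory are new.

Section 2 sets out the model and the estimator. Section 3 states the results, Section 4 evaluates the size of the bias, and Section 5 concludes. The proofs are in Appendix A.

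## 2 Theoretical Background and Illustration

Consider, for known $\gamma\in[1/2,1]$,
$$dX_t=(\beta_1-\beta_2X_t)\,dt+\sigma X_t^\gamma\,dW_t+dJ_t. \tag{1}$$
The parameter $\theta=(\beta,\sigma)$ ranges over a compact box $\Theta=B\times S$, with $S\subset(0,\infty)$. The true value $\theta_0=(\beta_0,\sigma_0)$, where $\beta_0=(\beta_{1,0},\beta_{2,0})$, is an interior point. Write $\varrho=2\beta_{1,0}/\sigma_0^2$ for the Feller ratio.

**Assumption 1.** We have $\beta_{1,0},\beta_{2,0}>0$, and $\varrho>1$ if $\gamma=1/2$. The process $J$ is a driftless subordinator, independent of $W$, whose Lévy measure satisfies $\int(y+y^2)\,\nu(dy)<\infty$. The solution $X$ is stationary, with marginal law $\pi$.

The case $J=0$ is included. Jumps are nonnegative so that $X$ stays in its state space. Put $G(x)=x^{-\gamma}+x^{1-\gamma}$. The following facts are standard, and a short derivation is given in the appendix.

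**Result 1.** *The stationary solution exists and is positive and ergodic, and $\pi(G^2)<\infty$. For $q\in(1,2]$ we have $\pi(G^{1+q})<\infty$ if $\gamma>1/2$, or if $\gamma=1/2$ and $q<2\varrho-1$.*

We observe $X$ at $t_i=i\Delta_n$, $0\le i\le n$, write $\Delta_i^nX=X_{t_i}-X_{t_{i-1}}$, and assume throughout that
$$\Delta_n\to0,\qquad n\Delta_n\to\infty. \tag{2}$$

### 2.1 Estimation via Density Power Divergence

For $\tau\in\mathbb R$ define
$$e_i^\tau(\theta)=\frac{\Delta_i^nX-\big(\beta_1-\beta_2X_{t_{i-1}}-\tau\gamma\sigma^2X_{t_{i-1}}^{2\gamma-1}\big)\Delta_n}{X_{t_{i-1}}^\gamma\sqrt{\Delta_n}}.$$
Thus $e_i^0=e_i^0(\beta)$ is the usual Euler residual. For fixed $\alpha>0$ let
$$H_n^{(\alpha,\tau)}(\theta)=\sum_{i=1}^n\sigma^{-\alpha}\left[(1+\alpha)^{-3/2}-\frac1\alpha\exp\left\{-\frac{\alpha\,e_i^\tau(\theta)^2}{2\sigma^2}\right\}\right]. \tag{3}$$
Up to a positive factor and an additive constant, $H_n^{(\alpha,0)}$ is the criterion of Barick (2026a). The MDPDE $\hat\theta_n=(\hat\beta_n,\hat\sigma_n)$ is any measurable minimizer of $H_n^{(\alpha,0)}$ over $\Theta$.

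Geometric Brownian motion, $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$, illustrates the difficulty. Given $X_0=x$, the mean, median and mode of $X_\Delta$ equal $x\exp\{(\mu-\kappa\sigma^2)\Delta\}$ with $\kappa=0$, $1/2$ and $3/2$, respectively. The standardized increment is asymptotically Gaussian, yet these three centres define three different drifts.

## 3 The Limit of Robust Estimators and a Proposed Correction

### 3.1 What the Robust Estimators Estimate

Set
$$\kappa_\alpha=\frac{3\alpha}{2(1+\alpha)}.$$
Let $p_1+p_2x$ be the best affine approximation to $x^{2\gamma-1}$ in $L^2(x^{-2\gamma}\pi(dx))$, and define
$$\beta(\kappa)=\big(\beta_{1,0}-\kappa\gamma\sigma_0^2p_1,\ \ \beta_{2,0}+\kappa\gamma\sigma_0^2p_2\big).$$
These are the coefficients of the projection of $b-\kappa aa'$ onto the model, where $b$ is the true drift and $a(x)=\sigma_0x^\gamma$.

Let $g(x)=(x^{-\gamma},-x^{1-\gamma})^\top$ and $\Sigma=\pi(gg^\top)$. Denote by $\Pi_B$ the nearest-point map onto $B$ for the norm $(u^\top\Sigma u)^{1/2}$. It is the identity on $B$.

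**Theorem 1 (Limit of the MDPDE).** *Under Assumption 1, for every $\alpha>0$,*
$$\hat\sigma_n\xrightarrow{P}\sigma_0,\qquad \hat\beta_n\xrightarrow{P}\Pi_B\,\beta(\kappa_\alpha)\ne\beta_0.$$
*Moreover, $(p_1,p_2)=(1,0)$ for $\gamma=1/2$, $(p_1,p_2)=(0,1)$ for $\gamma=1$, and $p_1,p_2>0$ for $1/2<\gamma<1$.*

For $\kappa\in[0,1]$, the function $b-\kappa aa'$ is the drift of the same process when the stochastic integral is evaluated at the fraction $\kappa$ of each step. The robustness parameter therefore selects a stochastic calculus: Itô as $\alpha\to0$, Stratonovich at $\alpha=1/2$, and the right-endpoint convention at $\alpha=2$. As $\alpha\to\infty$, $\kappa_\alpha$ tends to the modal value $3/2$.

**Corollary 1.** *Suppose in addition that $\beta(\kappa_\alpha)\in B$.*

*(a) In the CIR model, $2\hat\beta_{1n}/\hat\sigma_n^2\xrightarrow{P}\varrho-\kappa_\alpha$. If $1<\varrho<1+\kappa_\alpha$, the true model satisfies the Feller condition, while the fitted model violates it with probability tending to one.*

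*(b) If $J=0$, the difference between the least squares estimator and $\hat\beta_n$ converges in probability to $\beta_0-\beta(\kappa_\alpha)\neq0$.*

A persistent gap between classical and robust drift estimates is thus no evidence of jumps.

Changing the loss does not in general help. Call $\psi$ a *regular score* if it is odd, bounded, Lipschitz, continuously differentiable outside a finite set, and $m_\psi=E[Z\psi(Z)]>0$, where $Z\sim\mathcal N(0,1)$. Let $L'=\psi$, and let $s_n>0$ be any consistent estimator of $\sigma_0$. Define
$$\hat\beta_n^\psi\in\arg\min_{\beta\in B}\sum_{i=1}^nL\big(e_i^0(\beta)/s_n\big),\qquad \kappa_\psi=\frac12\left\{3-\frac{E[Z^3\psi(Z)]}{E[Z\psi(Z)]}\right\}.$$

**Theorem 2 (Inconsistency of monotone downweighting).** *Let Assumption 1 hold and let $\psi$ be a regular score.*

*(a) We have $\hat\beta_n^\psi\xrightarrow{P}\Pi_B\,\beta(\kappa_\psi)$. The estimator is consistent if and only if $E[(Z^3-3Z)\psi(Z)]=0$.*

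*(b) If the weight $\psi(z)/z$ is nonnegative and nonincreasing on $(0,\infty)$, then $0<\kappa_\psi<3/2$, and the estimator is inconsistent.*

*(c) If $\psi$ is nondecreasing, then $\sup|\psi|/m_\psi\ge\sqrt{\pi/2}\;e^{1/2-\kappa_\psi}$. The infimum of this ratio over consistent nondecreasing regular scores is $\sqrt{\pi e/2}$.*

Part (b) covers the Huber, Tukey biweight and Student scores. Huber's score with cutoff $k$ has $\kappa_\psi=k\phi(k)/\{2\Phi(k)-1\}$, which is $0.264$ at $k=1.345$.

The ratio in (c) is the gross-error sensitivity in the residual, and its value for the median is $\sqrt{\pi/2}$. Obtaining consistency from a symmetric convex loss therefore raises the best possible sensitivity by the factor $\sqrt e$. It also requires an unusual shape, since the infimum is approached by smoothing $\operatorname{sign}(z)\mathbf 1\{|z|>1\}$.

### 3.2 The Corrected Estimator

We instead keep the loss and move its centre. Let $\tilde\theta_n=(\tilde\beta_n,\tilde\sigma_n)$ minimize $H_n^{(\alpha,\kappa_\alpha)}$ over $\Theta$. For asymptotic normality we assume that, for some $q\in(1,2]$,
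$$n\Delta_n^q\to0,\qquad \pi(G^{1+q})<\infty,\qquad \int|y|^{2-q}\,\nu(dy)<\infty. \tag{4}$$

**Theorem 3 (Consistency and asymptotic normality).** *Under Assumption 1, $\tilde\theta_n\xrightarrow{P}\theta_0$. If (4) also holds, then*
$$\Big(\sqrt{n\Delta_n}\,(\tilde\beta_n-\beta_0),\ \sqrt n\,(\tilde\sigma_n-\sigma_0)\Big)\Rightarrow\mathcal N\Big(0,\ \sigma_0^2\operatorname{diag}\big(V_\alpha\Sigma^{-1},\,V_\alpha'\big)\Big),$$
*where*
$$V_\alpha=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}},\qquad V_\alpha'=\frac{(1+\alpha)^5}{(2+\alpha^2)^2}\left\{\frac{2+4\alpha^2}{(1+2\alpha)^{5/2}}-\frac{\alpha^2}{(1+\alpha)^3}\right\}.$$

The factor $V_\alpha$ is the one known for additive noise, so the correction costs no further efficiency. For compound Poisson jumps, the usual condition $n\Delta_n^2\to0$ implies (4) whenever $\gamma>1/2$ or $\varrho>3/2$. Smaller values of $q$ cover the whole range $\varrho>1$, as well as jumps of infinite activity.

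**Remark 1.** For $\gamma\in\{1/2,1\}$ the offset is a reparametrization. Apart from the position of the constraint $\theta\in\Theta$, only one coordinate changes:
$$\tilde\beta_{1n}=\hat\beta_{1n}+\frac{3\alpha\,\hat\sigma_n^2}{4(1+\alpha)}\quad(\gamma=\tfrac12),\qquad \tilde\beta_{2n}=\hat\beta_{2n}-\frac{3\alpha\,\hat\sigma_n^2}{2(1+\alpha)}\quad(\gamma=1).$$

**Remark 2.** The summands of (3) are uniformly bounded. Replacing $o(n\Delta_n)$ observations by arbitrary positive values therefore changes the criterion by $o(n\Delta_n)$. The consistency proof applies to minimizers up to this error, so $\tilde\theta_n$ remains consistent under such contamination.

### 3.3 Multidimensional Models

Consider in $\mathbb R^d$
$$dX_t=b(X_t,\beta)\,dt+a(X_t,\sigma)\,dW_t+dJ_t,$$
with $a$ an invertible $d\times d$ matrix and $c=aa^\top$. Now both $\beta$ and $\sigma$ are vectors, $\theta_0$ is interior to a compact box $\Theta=B\times S$, and $G(x)=1+|x|$. A parameter omitted from $a$, $b$, $c$ or $v$ below is at its true value.

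**Assumption 2.**

1. The function $b(\cdot,\beta_0)$ is Lipschitz, and $a(\cdot,\sigma_0)$ is $C^2$ with bounded derivatives.
2. The functions $b$, $a$ and $\partial_xa$ are smooth in the parameters. Uniformly on $\Theta$, the functions $a$, $a^{-1}$, $\partial_xa$ and each of their parameter derivatives are bounded, and $b$ and each of its parameter derivatives are $O(G)$.
3. The process $J$ is a Lévy process, independent of $W$ and equal to the sum of its jumps, with $\int|y|\,\nu(dy)<\infty$. The solution $X$ is stationary and ergodic, with $\pi(G^2)<\infty$.
4. If $b(\cdot,\beta)=b(\cdot,\beta_0)$ $\pi$-a.e., then $\beta=\beta_0$. If $c(\cdot,\sigma)=c(\cdot,\sigma_0)$ $\pi$-a.e., then $\sigma=\sigma_0$.

The role of $aa'$ is taken by the vector field
$$v(x,\sigma)=\frac13\Big\{\operatorname{div}c+\frac12\,c\,\nabla\log\det c\Big\}(x,\sigma),\qquad(\operatorname{div}c)_i=\sum_j\partial_jc_{ij}, \tag{5}$$
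which equals $aa'$ when $d=1$. Define
$$r_i^\tau(\theta)=\Delta_n^{-1/2}a(X_{t_{i-1}},\sigma)^{-1}\Big[\Delta_i^nX-\big\{b(X_{t_{i-1}},\beta)-\tau v(X_{t_{i-1}},\sigma)\big\}\Delta_n\Big],$$
$$H_n^{(\alpha,\tau)}(\theta)=\sum_{i=1}^n\det c(X_{t_{i-1}},\sigma)^{-\alpha/2}\Big\{(1+\alpha)^{-d/2-1}-\frac1\alpha e^{-\alpha|r_i^\tau(\theta)|^2/2}\Big\}. \tag{6}$$
For $\tau=0$ this is the divergence criterion of the Euler transition density. With $\omega=(\det c)^{-\alpha/2}$, put
$$D_\kappa(\beta)=\int\omega\,\big|a^{-1}\{b(\cdot,\beta)-b+\kappa v\}\big|^2d\pi,\qquad \Sigma_k=\int\omega^k\,(\partial_\beta b)^\top c^{-1}\partial_\beta b\,d\pi.$$
Let $Z\sim\mathcal N(0,I_d)$, and let $U$ have components $U_j=\frac12(Z^\top A_jZ-\operatorname{tr}A_j)$, where $A_j=a^{-1}(\partial_{\sigma_j}c)a^{-\top}$. Put
$$K_1=\int\omega\,E\big[e^{-\alpha|Z|^2/2}UU^\top\big]d\pi,\qquad K_2=\int\omega^2\operatorname{Cov}\big(e^{-\alpha|Z|^2/2}U\big)d\pi.$$

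**Theorem 4.** *Let Assumption 2 hold, and let $(\beta_n^\tau,\sigma_n^\tau)$ minimize (6) over $\Theta$.*

*(a) For every $\tau$, in probability,*
$$\sigma_n^\tau\to\sigma_0,\qquad \operatorname{dist}\big(\beta_n^\tau,\ \arg\min_BD_{\kappa_\alpha-\tau}\big)\to0.$$
*The choice $\tau=\kappa_\alpha$ is consistent. The MDPDE, $\tau=0$, is inconsistent whenever $\int\omega\,(\partial_\beta b)^\top c^{-1}v\,d\pi\ne0$.*

*(b) Let $\tau=\kappa_\alpha$, let (4) hold, and let $\Sigma_1$ and $K_1$ be nonsingular. Then $\sqrt{n\Delta_n}(\beta_n^\tau-\beta_0)$ and $\sqrt n(\sigma_n^\tau-\sigma_0)$ converge jointly to independent centred Gaussian vectors with covariances*
$$\frac{(1+\alpha)^{d+2}}{(1+2\alpha)^{d/2+1}}\,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}\qquad\text{and}\qquad K_1^{-1}K_2K_1^{-1}.$$

The coefficient $\kappa_\alpha$ does not depend on the dimension. For $d>1$ the field $v$ generally differs from the one in the Stratonovich correction. It vanishes for a constant diffusion matrix, in agreement with the earlier theorems.

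In Model B of Nakagawa and Shimizu (2026), $b=-\beta x$ and $a=1+\sigma/(1+x^2)$ with $\beta,\sigma>0$. There $(\partial_\beta b)\,v=-x\,aa'>0$ for $x\ne0$, so the MDPDE is inconsistent in that example too.

## 4 Numerical Illustration

The following values are computed from the theorems and are not Monte Carlo results. In the CIR model without jumps, $\pi$ is a gamma law and $(\Sigma^{-1})_{11}=(\varrho-1)\beta_{1,0}/\beta_{2,0}$. By Theorem 3, the corrected estimate of the Feller ratio has asymptotic standard error
$$\big\{2\varrho(\varrho-1)V_\alpha/(\beta_{2,0}\,n\Delta_n)\big\}^{1/2}.$$
The table takes $\varrho=1.25$ and $\beta_{2,0}\,n\Delta_n=50$.

| $\alpha$ | $\kappa_\alpha$ | $V_\alpha$ | Limit of uncorrected ratio | Absolute bias / standard error |
|---|---|---|---|---|
| 0.10 | 0.136 | 1.013 | 1.114 | 1.2 |
| 0.25 | 0.300 | 1.063 | 0.950 | 2.6 |
| 0.50 | 0.500 | 1.193 | 0.750 | 4.1 |
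| 1.00 | 0.750 | 1.540 | 0.500 | 5.4 |

For small $\alpha$ we have $\kappa_\alpha\sim3\alpha/2$, while $V_\alpha-1\sim3\alpha^2/2$. The bias is thus of first order in $\alpha$, and the familiar loss of efficiency is of second order. The relative bias of $\hat\beta_{1n}$ is $-\kappa_\alpha/\varrho$, so it is small at low volatility and serious near the Feller boundary.

A simulation that uses the Euler scheme at the observation step will miss the effect, because its diffusion residuals are exactly Gaussian.

## 5 Conclusion

Under state-dependent volatility, the Gaussian approximation to the increments is accurate enough for least squares and for robust scale estimation, but not for robust drift estimation by downweighting. The MDPDE targets $b-\kappa_\alpha v$. Using this expression as the working drift restores consistency and keeps the criterion bounded and explicit. The CIR model with $\varrho\le1$ and jumps of infinite variation are not covered here.

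## A Appendix

We treat Assumptions 1 and 2 together. Under Assumption 1, take $b(x,\beta)=\beta_1-\beta_2x$, $a(x,\sigma)=\sigma x^\gamma$, $v(x,\sigma)=\gamma\sigma^2x^{2\gamma-1}$, and the constant weight $\omega=\sigma_0^{-\alpha}$. In this case
$$x^{\gamma-1}\le G(x),\qquad 1+x=x^\gamma G(x).$$
In both settings $G\ge1$. We write $\Delta=\Delta_n$ and take it small. Constants $C$ do not depend on $x$, $\theta$ or $n$.

**Proof of Result 1.** Strong existence, uniqueness and comparison for (1) follow from the Yamada–Watanabe argument; see Fu and Li (2010). Solutions driven by the same noise are ordered by their starting points. Also $X\ge Y$, where $Y$ is the solution with the same start and $J=0$, since jumps can only decrease $(Y-X)^+$. The process $Y$ does not reach zero, so $X$ is positive.

By the ordering and the linearity of the drift, $E|X_t^x-X_t^y|\le e^{-\beta_{2,0}t}|x-y|$. The semigroup is therefore a strict contraction in the Wasserstein distance $W_1$. It has an invariant law $\pi$ that attracts every starting point, which gives uniqueness and ergodicity.

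The law $\pi$ stochastically dominates the invariant law of $Y$. The latter is a gamma law with shape $\varrho$ if $\gamma=1/2$, and has all negative moments if $\gamma>1/2$. This controls $G$ near zero. At infinity, $G$ is bounded if $\gamma=1$. If $\gamma<1$, the generator applied to $x^2$ is at most $C-\beta_{2,0}x^2$. Hence $\pi(x^2)<\infty$, which suffices because $3(1-\gamma)<2$. ∎

### A1 Expansion of One Increment

Start the process at $x$. Let $w_u=W_{u\Delta}/\sqrt\Delta$ for $0\le u\le1$, let $Z=w_1$, and put
$$\xi=\frac{a(x)^{-1}\{X_\Delta-x-b(x)\Delta\}}{\sqrt\Delta},\qquad R=R(x,w)=a(x)^{-1}\int_0^1Da(x)[a(x)w_u]\,dw_u.$$
Here $Da(x)[y]$ is the derivative of $a$ in the direction $y$. For $d=1$, $R=\frac12a'(x)(Z^2-1)$. Define
$$\epsilon(x)=1\wedge\sqrt\Delta\,G(x),\qquad j_\Delta=\int(\sqrt\Delta\wedge|y|)\,\nu(dy),\qquad \eta_n=\pi(G^2\epsilon)+j_\Delta.$$
By dominated convergence, $\eta_n\to0$. Since $\epsilon\le(\sqrt\Delta\,G)^{q-1}$ and $\sqrt\Delta\wedge|y|\le\Delta^{(q-1)/2}|y|^{2-q}$, condition (4) implies
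$$\sqrt{n\Delta}\;\eta_n\to0. \tag{A.1}$$

**Lemma 1.** *We have $\xi=Z+\sqrt\Delta\,R_\Delta+\zeta$, where, given $X_0=x$,*
$$\|R\|_2+\|R_\Delta\|_2\le CG,\qquad \|R_\Delta-R\|_2\le CG\epsilon,\qquad E(1\wedge|\zeta|)\le C\sqrt\Delta\,G\,j_\Delta.$$

*Proof.* Let $Y$ solve the equation with $J=0$, the same $W$, and $Y_0=x$. Put
$$R_s=\frac{a(x)^{-1}}{s}\left[\int_0^s\{a(Y_r)-a(x)\}\,dW_r+\int_0^s\{b(Y_r)-b(x)\}\,dr\right],$$
so that
$$Y_s-x=s\,b(x)+a(x)(W_s+sR_s). \tag{A.2}$$
The decomposition holds with $\zeta=a(x)^{-1}(X_\Delta-Y_\Delta)/\sqrt\Delta$. The bound on $R$ is immediate. We claim that, for $s\le\Delta$,
$$\big\|a(x)^{-1}\{a(Y_s)-a(x)\}\big\|_2+\big\|a(x)^{-1}\{b(Y_s)-b(x)\}\big\|_2\le C\sqrt s\,G, \tag{A.3}$$
and that, if $\sqrt s\,G\le1$,
$$\big\|a(x)^{-1}\{a(Y_s)-a(x)-Da(x)[a(x)W_s]\}\big\|_2\le CsG^2. \tag{A.4}$$
By the Itô isometry, (A.3) gives $\|R_s\|_2\le CG$. Together with (A.4), it gives $\|R_\Delta-R\|_2\le C\sqrt\Delta\,G^2$ when $\sqrt\Delta\,G\le1$. When $\sqrt\Delta\,G>1$, the triangle inequality gives $\|R_\Delta-R\|_2\le CG$. The first two assertions therefore follow from the claims.

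Under Assumption 2, the standard estimate $\|Y_s-x\|_4\le C\sqrt s\,G$ gives (A.3). Taylor's formula and (A.2) then give (A.4).

Under Assumption 1, let $M=\sup_{r\le s}\|Y_r-x\|_4$, which is finite by linear growth. The Burkholder–Davis–Gundy inequality gives
$$M\le Cs(1+x)+CsM+C\sqrt s\,(x^\gamma+M^\gamma).$$
Using $M^\gamma\le M^{1/2}+M$ and $C\sqrt{sM}\le M/4+C^2s$, we obtain for small $s$
$$M\le C\sqrt s\,x^\gamma(1+\sqrt s\,G).$$
This proves the drift part of (A.3). Put $u=(Y_s-x)/x\ge-1$. We use the elementary inequalities
$$|(1+u)^\gamma-1|\le|u|\wedge|u|^\gamma,\qquad|(1+u)^\gamma-1-\gamma u|\le u^2.$$
If $\sqrt s\,G\le1$, then $\|u\|_4\le C\sqrt s\,x^{\gamma-1}\le C\sqrt s\,G$. Otherwise $\|u\|_4\le Cs(1+x^{-1})$, and so
$$\big\||u|^\gamma\big\|_2\le Cs^\gamma(1+x^{-\gamma})\le C\sqrt s\,G.$$
This completes (A.3). By (A.2), $\|u-\sigma_0x^{\gamma-1}W_s\|_2\le Csx^{\gamma-1}G\le CsG^2$. Adding $\|u\|_4^2\le CsG^2$ proves (A.4).

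It remains to bound $\zeta$. Let $|J|_\Delta$ be the total variation of $J$ on $[0,\Delta]$. Conditionally on $J$, the process $W$ is still a Brownian motion, and
$$E\big[\,|X_\Delta-Y_\Delta|\ \big|\ J\,\big]\le C|J|_\Delta.$$
Under Assumption 2 this follows from Gronwall's inequality for the conditional second moment. Under Assumption 1 it follows from $0\le X_t-Y_t\le J_t+N_t$. Here $N$ is a local martingale, started at zero and bounded below by $-J_\Delta$, and hence is conditionally a supermartingale.

Since $|a(x)^{-1}|\le CG$, and $y\mapsto1\wedge y$ is concave and subadditive,
$$E(1\wedge|\zeta|)\le E\Big(1\wedge\frac{CG|J|_\Delta}{\sqrt\Delta}\Big)\le\Delta\int\Big(1\wedge\frac{CG|y|}{\sqrt\Delta}\Big)\nu(dy)\le C\sqrt\Delta\,G\,j_\Delta.\qquad∎$$

The next identity is the source of the bias.

**Lemma 2.** *Let $\psi_\alpha(z)=ze^{-\alpha|z|^2/2}$ and $m=(1+\alpha)^{-d/2-1}$. Then*
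$$E[D\psi_\alpha(Z)]=mI_d,\qquad E[D\psi_\alpha(Z)R]=-m\,\kappa_\alpha\,a^{-1}v.$$

*Proof.* Write $\psi=\psi_\alpha$ and $\mathsf d_{pjkl}=\delta_{pj}\delta_{kl}+\delta_{pk}\delta_{jl}+\delta_{pl}\delta_{jk}$. Gaussian moments give
$$E[\psi_pZ_j]=m\delta_{pj},\qquad E[\psi_pZ_jZ_kZ_l]=\frac{m}{1+\alpha}\,\mathsf d_{pjkl}.$$
Integration by parts yields the first assertion, and also
$$E\big[\partial_j\psi_p(Z)\,(Z_kZ_l-\delta_{kl})\big]=-\frac{m\alpha}{1+\alpha}\,\mathsf d_{pjkl}.$$
The $j$th component of $R$ is $\sum_{k,l}\Gamma_{jlk}I_{kl}$, where
$$I_{kl}=\int_0^1w^k\,dw^l,\qquad \Gamma_{jlk}=\sum_{r,u}(a^{-1})_{jr}(\partial_ua_{rl})\,a_{uk}.$$
We have $I_{kl}+I_{lk}=Z_kZ_l-\delta_{kl}$. The reversal $w_u\mapsto w_1-w_{1-u}$ preserves Wiener measure and $Z$, and exchanges $I_{kl}$ with $I_{lk}$. Hence $E[I_{kl}\mid Z]=\frac12(Z_kZ_l-\delta_{kl})$, and
$$E[D\psi(Z)R]_p=-\frac{m\alpha}{2(1+\alpha)}\sum_l(\Gamma_{pll}+\Gamma_{lpl}+\Gamma_{llp}).$$
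Multiply by $a_{ip}$ and sum over $p$. The three sums become
$$\sum_{u,l}(\partial_ua_{il})a_{ul},\qquad\sum_{u,p}a_{ip}\,\partial_ua_{up},\qquad\sum_uc_{iu}\operatorname{tr}(a^{-1}\partial_ua).$$
The first two add up to $(\operatorname{div}c)_i$, and the third is $\frac12(c\nabla\log\det c)_i$. By (5), the total is $3v_i$. ∎

### A2 Limits of Sums

Let $x_i=X_{t_{i-1}}$. Denote by $w^{(i)}$, $Z_i$, $\xi_i$ and $R^{(i)}$ the variables of Section A1 for the $i$th interval. The pair $(x_i,w^{(i)})$ has law $\pi\otimes$ (Wiener measure), and $\bar E$ denotes expectation under this law. Put
$$h(x,\theta)=a(x)^{-1}\{b(x)-b(x,\beta)+\tau v(x,\sigma)\}.$$
The function $h$ and each of its $\theta$-derivatives are $O(G)$, and $\partial_\beta\partial_\sigma h=0$. For $F(x,\theta,z)$ smooth in $(\theta,z)$, write
$$S_nF(\theta)=\frac1n\sum_{i=1}^nF\big(x_i,\theta,\xi_i+\sqrt\Delta\,h(x_i,\theta)\big).$$
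We say that $F\in\mathcal F_k$ if $F$ and each of its $(\theta,z)$-derivatives are bounded by a multiple of $G(x)^k$.

**Lemma 3.**

*(a) If $F\in\mathcal F_2$, then $S_nF(\theta)\to\bar EF(x,\theta,Z)$ in probability, uniformly on $\Theta$.*

*(b) If $F\in\mathcal F_1$ is odd in $z$, then, in probability and uniformly on $\Theta$,*
$$\Delta^{-1/2}S_nF(\theta)\to\bar E\big[D_zF(x,\theta,Z)\{R+h(x,\theta)\}\big].$$

*(c) If (4) holds, $F\in\mathcal F_1$, and $E[D_zF(x,\theta_0,Z)\{R+h(x,\theta_0)\}]=0$ for every $x$, then*
$$\sqrt n\,S_nF(\theta_0)=n^{-1/2}\sum_{i=1}^nF(x_i,\theta_0,Z_i)+o_p(1).$$

*The limits in (a) and (b) are continuous in $\theta$.*

*Proof.* We first show that, if $\bar E|f|<\infty$, then
$$\frac1n\sum_{i=1}^nf(x_i,w^{(i)})\to\bar Ef\quad\text{in }L^1. \tag{A.5}$$
The $L^1$ norm of the average is at most $\bar E|f|$, so we may take $f$ bounded. Subtracting conditional means leaves bounded martingale differences, whose average tends to zero. We may therefore take $f=f(x)$ and, by density again, bounded and continuous. The average then differs in $L^1$ from $(n\Delta)^{-1}\int_0^{n\Delta}f(X_s)\,ds$ by at most $\sup_{s\le\Delta}E|f(X_s)-f(X_0)|\to0$. The ergodic theorem gives (A.5).

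For a family continuous in $\theta\in\Theta$ with an integrable envelope, the limit is continuous and the convergence is uniform. To see this, cover $\Theta$ by finitely many small balls and apply (A.5) to the supremum and infimum over each.

(a) By Lemma 1, replacing $\xi+\sqrt\Delta\,h$ by $Z$ changes a summand by at most
$$CG^2\big[1\wedge\{\sqrt\Delta(|R_\Delta|+G)+|\zeta|\}\big].$$
Its expectation tends to zero by dominated convergence. The uniform version of (A.5) finishes the proof.

For (b) and (c), let $F\in\mathcal F_1$. We make three replacements in each summand, and bound the conditional mean of the supremum over $\theta$ of each error by Lemma 1.

- Deleting $\zeta$ costs at most $CG\,E(1\wedge|\zeta|)\le C\sqrt\Delta\,G^2j_\Delta$.
- With $Q=|R_\Delta|+G$, linearizing at $Z$ costs at most $CG\,E(\sqrt\Delta\,Q\wedge\Delta Q^2)\le C\sqrt\Delta\,G^2\epsilon$.
- Replacing $R_\Delta$ by $R$ costs at most $C\sqrt\Delta\,G^2\epsilon$.

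Hence, uniformly on $\Theta$,
$$S_nF=\frac1n\sum_iF(x_i,\theta,Z_i)+\frac{\sqrt\Delta}{n}\sum_iD_zF(x_i,\theta,Z_i)\{R^{(i)}+h(x_i,\theta)\}+O_p(\sqrt\Delta\,\eta_n). \tag{A.6}$$

(b) By oddness, the first average in (A.6) and each of its $\theta$-derivatives are averages of martingale differences, with second moments $O(1/n)$. Sobolev's inequality on the box $\Theta$ shows that the supremum of this average is $O_p(n^{-1/2})$. By (2), this is $o_p(\sqrt\Delta)$. The uniform version of (A.5) applies to the second sum, whose envelope $CG(|R|+G)$ is integrable.

(c) Multiply (A.6) by $\sqrt n$. The remainder vanishes by (A.1). The second sum consists of martingale differences with conditional $L^2$ norms at most $CG^2$. Its terms with $\sqrt\Delta\,G(x_i)\le1$ contribute a variance of at most
$$C\Delta\,\pi\big(G^4\mathbf 1\{\sqrt\Delta\,G\le1\}\big)\le C\eta_n.$$
The remaining terms contribute at most $C\sqrt{n\Delta}\,\eta_n$ in $L^1$. ∎

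### A3 Proofs of the Theorems

**Proof of Theorem 4.** We give the argument under either assumption. Let $T=a(x,\sigma)^{-1}a(x,\sigma_0)$ and
$$\ell(x,\sigma,z)=\omega(x)\,|\det T|^\alpha\Big\{(1+\alpha)^{-d/2-1}-\alpha^{-1}e^{-\alpha|Tz|^2/2}\Big\}.$$
Both (3) and (6) equal $H_n=nS_n\ell$. Since $T$, $T^{-1}$ and the $\sigma$-derivatives of $T$ are bounded, $\ell\in\mathcal F_0$. Also, $\ell$ is even in $z$, and $\nabla_z\ell(x,\sigma_0,z)=\omega(x)\psi_\alpha(z)$.

*Step 1: the scale.* Let $f_\sigma$ be the density of $\mathcal N(0,(T^\top T)^{-1})$. Then
$$\ell=(2\pi)^{d\alpha/2}\,\omega\left\{\frac1{1+\alpha}\int f_\sigma^{1+\alpha}-\frac1\alpha f_\sigma(z)^\alpha\right\}. \tag{A.7}$$
Thus $E\ell(x,\sigma,Z)-E\ell(x,\sigma_0,Z)$ is a positive multiple of the density power divergence between $f_{\sigma_0}$ and $f_\sigma$. By Young's inequality it is nonnegative, and it vanishes only if $c(x,\sigma)=c(x,\sigma_0)$. Lemma 3(a) and identifiability give $\sigma_n^\tau\xrightarrow{P}\sigma_0$.

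*Step 2: the drift.* The function $F=(\partial_\beta h)^\top\nabla_z\ell$ is odd in $z$ and belongs to $\mathcal F_1$, and
$$(n\Delta)^{-1}\partial_\beta H_n=\Delta^{-1/2}S_nF.$$
By Lemma 3(b), this converges uniformly to a continuous limit. By Lemma 2, the limit at $(\beta,\sigma_0)$ is
$$m\int\omega\,(\partial_\beta h)^\top\big(h-\kappa_\alpha a^{-1}v\big)\,d\pi=\frac m2\,\partial_\beta D_{\kappa_\alpha-\tau}(\beta).$$
Integrate along segments in $B$ and use Step 1. Uniformly in $\beta$,
$$\frac{H_n(\beta,\sigma_n^\tau)-H_n(\beta_0,\sigma_n^\tau)}{n\Delta}\xrightarrow{P}\frac m2\big\{D_{\kappa_\alpha-\tau}(\beta)-D_{\kappa_\alpha-\tau}(\beta_0)\big\}. \tag{A.8}$$
Since $\beta_n^\tau$ minimizes the left side, its distance to $\arg\min_BD_{\kappa_\alpha-\tau}$ tends to zero in probability.

The function $D_0$ has the unique minimizer $\beta_0$. On the other hand,
$$\partial_\beta D_{\kappa_\alpha}(\beta_0)=2\kappa_\alpha\int\omega\,(\partial_\beta b)^\top c^{-1}v\,d\pi.$$
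If this is nonzero, the interior point $\beta_0$ is outside the compact set of minimizers of $D_{\kappa_\alpha}$. This proves (a).

*Step 3: the score.* Let $\tau=\kappa_\alpha$, so that $h(\cdot,\theta_0)=\kappa_\alpha a^{-1}v$. Lemma 2 gives
$$E\big[D\psi_\alpha(Z)\{R+h(x,\theta_0)\}\big]=0\quad\text{for every }x. \tag{A.9}$$
Lemma 3(c) therefore applies to $(\partial_\beta h)^\top\nabla_z\ell$ and to $(\partial_\sigma h)^\top\nabla_z\ell$. It also applies to $\partial_\sigma\ell$, whose $z$-derivative is odd, because $R$ is invariant under $w\mapsto-w$.

The term $(\partial_\sigma h)^\top\nabla_z\ell$ enters $\partial_\sigma H_n$ with an extra factor $\sqrt\Delta$, and so contributes only $O_p(\sqrt{n\Delta})$. With $N_n=\operatorname{diag}(\sqrt{n\Delta}\,I,\sqrt n\,I)$, we obtain
$$N_n^{-1}\partial_\theta H_n(\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}-\omega(x_i)\,(a^{-1}\partial_\beta b)(x_i)^\top\psi_\alpha(Z_i)\\ \partial_\sigma\ell(x_i,\sigma_0,Z_i)\end{pmatrix}+o_p(1).$$
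The vector $U$ is the score of $f_\sigma$ at $\sigma_0$. Differentiating (A.7) gives
$$\partial_\sigma\ell(x,\sigma_0,Z)=-\omega\big\{e^{-\alpha|Z|^2/2}U-E[e^{-\alpha|Z|^2/2}U]\big\},\qquad \bar E\,\partial_\sigma^2\ell(x,\sigma_0,Z)=K_1.$$
The summands above are square-integrable martingale differences whose law depends on neither $i$ nor $n$, so the Lindeberg condition holds. Their two blocks are odd and even in $Z_i$, respectively. By (A.5) and the martingale central limit theorem, the normalized score converges to a centred Gaussian vector with covariance
$$\operatorname{diag}\big((1+2\alpha)^{-d/2-1}\Sigma_2,\ K_2\big).$$

*Step 4: the Hessian.* Uniformly on $\Theta$, the blocks of $N_n^{-1}\partial_\theta^2H_n\,N_n^{-1}$ are
$$\begin{aligned}
\beta\beta:&\quad S_n\big[(\partial_\beta h)^\top\nabla_z^2\ell\;\partial_\beta h\big]+\Delta^{-1/2}S_n\big[\nabla_z\ell\cdot\partial_\beta^2h\big],\\
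\beta\sigma:&\quad S_n\big[(\partial_\beta h)^\top\partial_\sigma\nabla_z\ell\big]+O_p(\sqrt\Delta),\\
\sigma\sigma:&\quad S_n\big[\partial_\sigma^2\ell\big]+O_p(\sqrt\Delta).
\end{aligned}$$
By Lemma 3(a) and (b), each converges uniformly to a continuous limit. At $\theta_0$, the limit of the second $\beta\beta$ term vanishes by (A.9), and that of the mixed block vanishes by oddness. The limit at $\theta_0$ is therefore $\operatorname{diag}(m\Sigma_1,K_1)$.

By (a), the estimator is an interior critical point with probability tending to one. Taylor's formula with integral remainder and Step 3 now give (b). ∎

**Proof of Theorem 1.** Apply Steps 1 and 2 with $\tau=0$. Here $D_\kappa(\beta)$ is a positive multiple of
$$\int\big\{(\beta_1-\beta_{1,0})-(\beta_2-\beta_{2,0})x+\kappa\gamma\sigma_0^2x^{2\gamma-1}\big\}^2x^{-2\gamma}\,\pi(dx).$$
Up to an additive constant, this equals $\{\beta-\beta(\kappa)\}^\top\Sigma\{\beta-\beta(\kappa)\}$. Since $\sigma_0>0$, the law $\pi$ is not a point mass, and $\Sigma$ is positive definite. The unique minimizer over $B$ is thus $\Pi_B\beta(\kappa)$.

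The values of $(p_1,p_2)$ at $\gamma=1/2$ and $\gamma=1$ are immediate. For intermediate $\gamma$, the normal equations give
$$p_2=\frac{\operatorname{Cov}_1(x,x^{2\gamma-1})}{\operatorname{Var}_1(x)},\qquad p_1=\frac{\operatorname{Cov}_2(x^{-1},x^{2\gamma-2})}{\operatorname{Var}_2(x^{-1})}.$$
The subscripts refer to the probability measures proportional to $x^{-2\gamma}\pi$ and $x^{2-2\gamma}\pi$, respectively. Each covariance involves two strictly monotone functions of the same direction, and is therefore positive.

Hence $\beta(\kappa)\ne\beta_0$ for $\kappa\ne0$. If $\beta(\kappa)\notin B$, its projection lies on the boundary of $B$ and again differs from $\beta_0$. ∎

**Proof of Corollary 1.** Part (a) is immediate. For (b), the error of the least squares estimator is
$$\sigma_0\Big\{\frac1n\sum_ig(x_i)g(x_i)^\top\Big\}^{-1}\frac1{n\sqrt\Delta}\sum_ig(x_i)\xi_i.$$
By Lemma 1 with $\zeta=0$, the last factor equals
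$$O_p\big((n\Delta)^{-1/2}\big)+\frac1n\sum_ig(x_i)R^{(i)}+O_p(\eta_n).$$
Since $ER=0$, it tends to zero by (A.5). Least squares is therefore consistent, and Theorem 1 gives the claim. ∎

**Proof of Theorem 2.** (a) Take $\tau=0$, so that $h=g^\top(\beta_0-\beta)/\sigma_0$. With $t=\sigma_0/s_n$, the gradient of the criterion divided by $n\Delta$ is
$$-\frac1{s_n\,n\sqrt\Delta}\sum_ig(x_i)\,\psi\big(t\{\xi_i+\sqrt\Delta\,h(x_i,\beta)\}\big).$$
Choose $\delta_n\to0$, with $\delta_n\le1/2$, such that $P(|\sigma_0/s_n-1|\le\delta_n)\to1$. Since $\psi$ is bounded and Lipschitz, Lemma 1 lets us replace $\xi_i$ by $Z_i+\sqrt\Delta\,R^{(i)}$ at a uniform cost $O_p(\eta_n)$.

Next consider
$$\sup_{|t-1|\le\delta_n,\ \beta\in B}\left|\frac{\psi\big(t\{Z+\sqrt\Delta(R+h)\}\big)-\psi(tZ)}{\sqrt\Delta}-\psi'(Z)(R+h)\right|.$$
This tends to zero for almost every $(x,w)$, because $\psi$ is $C^1$ near $Z$. It is bounded by $C(|R|+G)$, so its product with $G$ has $\bar E$-mean tending to zero.

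Finally,
$$\sup_{1/2\le t\le2}\Big|\sum_ig(x_i)\psi(tZ_i)\Big|\le\Big|\sum_ig(x_i)\psi(Z_i)\Big|+\int_{1/2}^2\Big|\sum_ig(x_i)Z_i\psi'(tZ_i)\Big|\,dt.$$
The right side is $O_p(\sqrt n)$, since all the sums are martingales by oddness. By (A.5), the normalized gradient converges uniformly to $-\sigma_0^{-1}\bar E[g\,\psi'(Z)(R+h)]$.

Gaussian integration by parts gives $E\psi'(Z)=m_\psi$ and
$$E[\psi'(Z)(Z^2-1)]=E[\psi(Z)(Z^3-3Z)]=-2m_\psi\kappa_\psi. \tag{A.10}$$
Thus $E[\psi'(Z)(R+h)]=m_\psi(h-\kappa_\psi a')$, and the limiting gradient is a positive multiple of $\partial_\beta D_{\kappa_\psi}$. We conclude as in (A.8) and the proof of Theorem 1.

(b) Let $\mathsf w(z)=\psi(z)/z$, and let $E_*$ refer to the density $z^2\phi(z)$. Since $E_*Z^2=3$,
$$\kappa_\psi=-\frac{\operatorname{Cov}_*(Z^2,\mathsf w(Z))}{2E_*\mathsf w(Z)}.$$
The weight is nonincreasing in $z^2$. It is not constant, because $\psi$ is bounded and nonzero. The covariance is therefore strictly negative, and $\kappa_\psi>0$. Also $E[Z^3\psi(Z)]>0$, which gives $\kappa_\psi<3/2$.

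(c) The measure $\mu(dz)=2\psi'(z)\phi(z)\,dz/m_\psi$ is a probability measure on $(0,\infty)$. By (A.10), $\int z^2\,d\mu=1-2\kappa_\psi$. Jensen's inequality gives
$$\frac{\sup|\psi|}{m_\psi}=\frac1{m_\psi}\int_0^\infty\psi'(z)\,dz=\sqrt{\frac\pi2}\int e^{z^2/2}\,d\mu\ \ge\ \sqrt{\frac\pi2}\;e^{1/2-\kappa_\psi}.$$
Conversely, every $\mu$ with a continuous density of compact support in $(0,\infty)$ arises from a nondecreasing regular score. Choose such measures with second moment one and supports shrinking to $\{1\}$. The corresponding scores have $\kappa_\psi=0$, and their ratios tend to $\sqrt{\pi e/2}$. ∎

**Proof of Theorem 3.** Apply Steps 1–4 with $\tau=\kappa_\alpha$. Identifiability and the nonsingularity of $\Sigma_1$ follow from the positive definiteness of $\Sigma$. Since $\omega$ is constant,
$$\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}=\sigma_0^2\Sigma^{-1}.$$
Moreover, $U=(Z^2-1)/\sigma_0$, and for $s\ge0$,
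$$E\big[(Z^2-1)e^{-sZ^2/2}\big]=-\frac{s}{(1+s)^{3/2}},\qquad E\big[(Z^2-1)^2e^{-sZ^2/2}\big]=\frac{2+s^2}{(1+s)^{5/2}}.$$
Taking $s=\alpha$ and $s=2\alpha$ gives $K_1>0$ and $K_2/K_1^2=\sigma_0^2V_\alpha'$. ∎
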